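# The Reporting Overhead of Full-Information Freshness in Large Uplink Multiuser MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) with $M$ antennas that schedules $N$ single-antenna devices does not see their random status update arrivals. Existing age of information (AoI) policies accept this, because arrival reports are considered too expensive when $N\gg M$. This paper studies what the reports must cost. We add a variable-length report field to the scheduled uplink of Liu, Wang, and Chen, with i.i.d. Rayleigh fading and error-free feedback. Let $L^*(\epsilon)$ be the least average number of report symbols per slot that brings the weighted AoI within a factor $1+\epsilon$ of the full-information optimum. Let $\rho\le M$ be the largest sustainable number of updates per slot, and let $\gamma>0$ solve $M(\gamma-\ln(1+\gamma))=\ln(1/\epsilon)$. For fixed signal-to-noise ratio, comparable weights, arrival rates of order $M/N$, and $N/M$ large in terms of $\epsilon$, we prove
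$$(1-o(1))\,\rho\,\frac{\gamma}{1+\gamma}\le L^*(\epsilon)\le(1+o(1))\,\rho\min\{\gamma,1\}$$
as $\epsilon\to0$, uniformly in $M$. The leading terms are always within a factor of two. They agree when $M\gg\ln(1/\epsilon)$, where $L^*(\epsilon)\sim\rho\sqrt{2\ln(1/\epsilon)/M}$, and when $M\ll\ln(1/\epsilon)$, where $L^*(\epsilon)\sim\rho$. The overhead therefore does not grow with $N$. The lower bound covers all interactive report protocols, with arbitrary signals and unlimited report power.

## I. Introduction

The age of information (AoI) is the time since the freshest packet held by a destination was generated [1]. It is now a standard objective for scheduling time-critical wireless networks, see e.g. [2]. A base station (BS) with $M$ antennas can receive several updates at once, and AoI scheduling for such multiple-input multiple-output (MIMO) uplinks was studied in [3] for updates generated at will.

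When updates arrive at random, the BS does not know which devices hold fresh packets. This partially observed problem was considered in [4], [5] for one antenna, and constant-factor guarantees for a related model were obtained in [7]. Liu, Wang, and Chen [6] formulated the MIMO problem, reduced each belief state to three integers, and designed Lyapunov drift policies. They exclude arrival reports on the ground that reporting is costly when the devices greatly outnumber the antennas. This leaves open the design question behind the model: *how much signaling does the BS need in order to do as well as if it saw every arrival?*

Two lines of work are close to this question. Gallager [8] bounded the number of bits needed to describe arrival times within a given delay, but his model has neither fading nor AoI. Work on massive access studies the one-shot detection of active devices by an antenna array [9]–[11]. Fengler *et al.* [10] showed that $L$ symbols identify order $L^2$ active devices, up to logarithmic factors, when the antennas outnumber those devices. Gao *et al.* [11] obtained a quadratic scaling law whose noncoherent converse assumes i.i.d. Gaussian codebooks.

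These results suggest a square-root law for reporting. They do not constrain a protocol that chooses which arrivals to report, spreads its signals over many slots, and adapts them to feedback. To our knowledge, no sharp overhead law for AoI was known. The contributions of this paper are as follows.

- We characterize the minimum reporting overhead within a factor of two for every $M$, and exactly to leading order when $M\gg\ln(1/\epsilon)$ or $M\ll\ln(1/\epsilon)$ (Theorem 1). The result holds for a small AoI gap $\epsilon$ and large $N/M$, with comparable weights and arrival rates of order $M/N$.
- We prove the converse for all interactive report protocols (Theorem 2). A nearly optimal policy must deliver almost every update promptly, and almost every prompt delivery uses a definite share of the report dimensions.
- We design a request-based scheduling (RS) policy that attains the upper bound (Theorem 3). Its guarantee holds for arbitrary weights and arrival rates, up to an additive number of slots that does not depend on the network size.
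- We give a lower bound for the report-free problem of [6] (Proposition 2). In a large, critically loaded symmetric network with many antennas, every report-free policy loses asymptotically at least 25%.

Several ingredients come from earlier work. Threshold rules for a single device are known from [12], [13], and age-based thinning of arrivals from [14]. Inequality (7) below is the user-capacity constraint for CDMA with linear receivers [15]. Changing measure through Hölder's inequality is a standard converse technique [16]. Our correction stage is in the spirit of [17], and Proposition 7 adapts a counting argument from compressed sensing [18].

***Notations:*** We write $x^+=\max\{x,0\}$. Logarithms are natural. The physical-layer parameters $\nu$ and $\gamma_{th}$ are fixed throughout, and all constants may depend on them. The value of a constant $C$ may change from line to line. Constants never depend on $M$ or $N$.

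## II. System Model and Problem Formulation

### A. Network Model

The data field of a slot is that of [6]. There are $N\ge M$ devices with equal path loss. The arrival indicators $A_{t,i}$ are independent Bernoulli variables with means $\lambda_i>0$. A packet arriving in slot $t$ is available from slot $t+1$. Each device keeps only its latest packet and discards it on delivery.

At the start of slot $t$, the BS schedules a set $\mathcal K_t$ of at most $M$ devices. Those holding a packet are *active*. If $n$ devices are active, each is decoded with probability
$$p(n)=\sum_{m=0}^{M-n}\frac{(\nu\gamma_{th})^m}{m!}e^{-\nu\gamma_{th}},$$
where $1/\nu$ is the received signal-to-noise ratio and $\gamma_{th}$ is the decoding threshold. The decoding outcomes depend only on the channels of the active devices and on independent noise. The BS learns these outcomes, the time stamps of the decoded packets, and the activities and channels of the scheduled devices.

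Let $n^*$ maximize $np(n)$, and put
$$\mu=n^*p(n^*),\qquad \rho=\min\Big\{\mu,\sum_i\lambda_i\Big\},\qquad p_0=e^{-\nu\gamma_{th}}.$$
The function $p$ is decreasing with $p(M)=p_0$. Hence $p_0M\le\mu\le M$. Also, $\mu/M\to1$ as $M\to\infty$.

We add a *report field*. At the start of slot $t$, the BS also chooses a length $L_t\ge0$ and broadcasts an arbitrary message without error. Device $i$ sends $\mathbf x_{t,i}\in\mathbb C^{L_t}$, and the BS receives
$$\mathbf Y_t=\sum_{i=1}^N\mathbf x_{t,i}\mathbf h_{t,i}^{T}+\sqrt\nu\,\mathbf Z_t\in\mathbb C^{L_t\times M}.\tag{1}$$
The entries of the channels $\mathbf h_{t,i}$ and the noise $\mathbf Z_t$ are i.i.d. $\mathcal{CN}(0,1)$ and are not known in advance.

The signal $\mathbf x_{t,i}$ may be any function of the device's arrivals before slot $t$, the broadcasts so far, and private or shared randomness. Our policies use mean power at most one per symbol, which is the data power. Our converse needs no power limit. Packets are delivered only through the data field. The choice $L_t\equiv0$ gives the model of [6].

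### B. Information Freshness Metric and Problem Formulation

Let $R_{t,i}$ indicate a delivery by device $i$ in slot $t$. The local age $d_{t,i}$ and the AoI $D_{t,i}$ equal $1$ in slot $1$ and evolve as
$$d_{t+1,i}=1+(1-A_{t,i})d_{t,i},\qquad D_{t+1,i}=D_{t,i}+1-R_{t,i}G_{t,i},$$
where $G_{t,i}=D_{t,i}-d_{t,i}$ is the *gain* of the stored packet. The expected weighted sum AoI (EWSAoI) and the overhead of a causal policy $\pi$ are
$$J^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t\le T}\sum_i\omega_i\mathbb E[D_{t,i}],\qquad L^\pi=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[L_t],$$
where $\omega_i>0$. Let $J^{\rm full}$ be the infimum of the EWSAoI when the BS is told all past arrivals for free. We study
$$L^*(\epsilon)=\inf\{L^\pi:\ J^\pi\le(1+\epsilon)J^{\rm full}\}.$$

**Definition 1.** For $B\ge1$, a network is *$B$-regular* if $1\le\omega_i\le B$ and $M/(BN)\le\lambda_i\le BM/N$ for all $i$.

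In such a network, the total arrival rate is comparable to the capacity of the data field, and $\rho\ge M\min\{p_0,1/B\}$.

## III. Minimum Reporting Overhead and Lower Bounds

### A. The Minimum Overhead

Let $\varphi(x)=x-\ln(1+x)$. Define $r$ and $\gamma>0$ by
$$r=\ln(1/\epsilon),\qquad M\varphi(\gamma)=r.\tag{2}$$

**Theorem 1.** *Fix $B\ge1$ and $\delta\in(0,1)$. For every sufficiently small $\epsilon$ there is a $\tau_0$ such that, for every $M\ge1$ and every $B$-regular network with $N\ge\tau_0M$,*
$$(1-\delta)\,\rho\,\frac{\gamma}{1+\gamma}\le L^*(\epsilon)\le(1+\delta)\,\rho\min\{\gamma,1\}.\tag{3}$$

*Proof.* See Appendix H. ∎

**Remark 1.** The ratio of the two leading terms is $1+\min\{\gamma,1/\gamma\}\le2$. If $r/M\to0$, then $\gamma\sim\sqrt{2r/M}$, and each update costs $\sqrt{2\ln(1/\epsilon)/M}$ symbols to leading order. If $r/M\to\infty$, each update costs one symbol.

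### B. Lower Bounds on the AoI

If $J^\pi<\infty$, then $\sum_i\mathbb E[D_{T+1,i}]$ is bounded along some sequence of horizons $T\to\infty$. We pass to a subsequence along which all time averages used below converge. We write $\langle X_t\rangle$ for the limit of $T^{-1}\sum_{t\le T}\mathbb E[X_t]$, and understand all rates in this sense. In particular, $q_i=\langle R_{t,i}\rangle$ is the delivery rate of device $i$. Define
$$f_i(x)=1+\frac1{2x}+\frac{x}{2\lambda_i^2},\qquad J_0=\min\Big\{\frac1N\sum_i\omega_if_i(x_i):\ 0<x_i\le\lambda_i,\ \sum_ix_i\le\mu\Big\}.\tag{4}$$
Let $(q_i^*)$ be the minimizer. Each $f_i$ decreases on $(0,\lambda_i]$, so $\sum_iq_i^*=\rho$. Put $b_i=1/q_i^*-1/\lambda_i$ and
$$\Delta_{t,i}=(1-R_{t,i})(G_{t,i}-b_i)^++R_{t,i}(b_i-G_{t,i})^+/\lambda_i .$$
This quantity penalizes holding a packet of large gain and delivering a packet of small gain.

**Proposition 1.** *Every causal policy with finite EWSAoI, even one with full information, satisfies*
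$$J^\pi-J_0\ge\frac1N\max\Big\{\sum_i\omega_i\langle\Delta_{t,i}\rangle,\ \sum_i\omega_i\frac{(q_i-q_i^*)^2}{2q_i(q_i^*)^2}\Big\}.\tag{5}$$
*In particular, $J^{\rm full}\ge J_0$.*

*Proof.* See Appendix A. ∎

The universal lower bound in [6] also holds under full information, so it cannot measure the loss caused by hidden arrivals. The next bound does.

**Proposition 2.** *Every policy with $L_t\equiv0$ satisfies*
$$J^\pi\ge\frac1N\sum_i\omega_i\Big(\frac1{\lambda_i}+\frac12\Big)+\frac1{2NM}\Big(\sum_i\sqrt{\frac{\omega_i}{2-\lambda_i}}\Big)^2.\tag{6}$$

*Proof.* See Appendix B. ∎

### C. Lower Bound on the Overhead

Let $\tau=N/M$ and $w=\lceil\epsilon r^2\tau\rceil$. Call a delivery *prompt* if it occurs at most $w$ slots after the packet arrived.

**Proposition 3.** *Consider a $B$-regular network with $\tau\ge1/\epsilon$, where $\epsilon$ is sufficiently small. If $J^\pi\le(1+3\epsilon)J_0$, the total rate of prompt deliveries is at least $\rho-C_BM/r$.*

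*Proof.* See Appendix C. ∎

We next divide the report field among the devices. Let
$$\boldsymbol\Sigma_t=\nu\mathbf I+\sum_{j\notin\mathcal K_t}\mathbf x_{t,j}\mathbf x_{t,j}^H .$$
The *leverage* of device $i$ is $\ell_{t,i}=\mathbf x_{t,i}^H\boldsymbol\Sigma_t^{-1}\mathbf x_{t,i}\in[0,1)$ if $i\notin\mathcal K_t$, and zero otherwise. For any signals and powers,
$$\sum_i\ell_{t,i}=\operatorname{tr}(\mathbf I-\nu\boldsymbol\Sigma_t^{-1})\le L_t.\tag{7}$$

Let $\mathcal E_{t,i}$ be the event that device $i$ is scheduled in $(t,t+w]$. Let $\Lambda_{t,i}$ be its total leverage over that window, stopped when it is first scheduled there. Put
$$\beta_{t,i}=\Pr\{\mathcal E_{t,i}\}+2\sqrt M\,\mathbb E[\Lambda_{t,i}],\qquad \psi(s)=\frac s{1-s}+\ln(1-s).$$

**Proposition 4.** *For every policy, $0<\delta<1$, and $0<s<1/(1+\delta)$,*
$$\Pr\{\mathcal E_{t,i},\,\Lambda_{t,i}\le s\mid A_{t,i}=1\}\le\Big[\beta_{t,i}^{1-\delta}\exp\Big(M\psi((1+\delta)s)+\frac1{8\delta}\Big)\Big]^{\delta/(1+\delta)}.\tag{8}$$

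*Proof.* See Appendix D. ∎

A typical short window contains neither a grant nor much leverage, so $\beta_{t,i}$ is small on average. By (8), an arrival then rarely leads to a prompt grant unless the device spends leverage of about $\gamma/(1+\gamma)$. This gives the converse.

**Theorem 2.** *Fix $B\ge1$ and $\delta\in(0,1)$, and let $\epsilon$ be sufficiently small. In every $B$-regular network with $N\ge M/\epsilon$, every policy with $J^\pi\le(1+3\epsilon)J_0$ has*
$$L^\pi\ge(1-\delta)\rho\,\frac{\gamma}{1+\gamma},$$
*even if its report power is unlimited.*

*Proof.* See Appendix D. ∎

## IV. Request-Based Scheduling Policy

### A. The Implementation of the RS Policy

The network is now arbitrary. Let $\epsilon\le1/8$, and divide time into frames of $F$ slots. The RS policy has five parts.

*1) Marking.* After marking an arrival, device $i$ ignores the next
$$\theta_i=\Big\lceil\frac1{(1-4\epsilon)q_i^*}-\frac1{\lambda_i}\Big\rceil$$
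slots and then marks its first arrival. Its counter starts in the stationary law. The marks of different devices are independent stationary renewal processes, with rates at most $(1-4\epsilon)q_i^*$.

*2) Requests.* Device $i$ is a *candidate* in one of every $g_i=\lceil\epsilon/(Fq_i^*)\rceil$ frames, with an independent uniform phase known to the BS. A candidate *requests* if it marked an arrival in the $g_iF$ slots before the frame. The candidate set $\mathcal C$ and the request set $\mathcal S$ of a frame satisfy
$$\mathbb E|\mathcal C|\le F\rho/\epsilon,\qquad \mathbb E|\mathcal S|\le(1-4\epsilon)F\rho.\tag{9}$$

*3) Identification.* The report fields of the frame are used to form an estimate $\hat{\mathcal S}\subseteq\mathcal C$ of $\mathcal S$.

*4) Reserve slots.* Each slot is independently a reserve slot with probability $\epsilon$. In a reserve slot, the BS draws $n^*$ devices independently from the law $(q_i^*/\rho)$ and schedules those drawn.

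*5) Service.* A device is *visited* when it is scheduled and either delivers or has an empty buffer. During the next frame, a member of $\hat{\mathcal S}$ *waits* until it is visited in a non-reserve slot. Each non-reserve slot schedules $n^*$ waiting devices, or all of them if fewer remain. Requests left at the end of that frame are dropped.

Call a frame *typical* if
$$|\mathcal S|\le(1-4\epsilon)F\rho+\epsilon F\mu,\qquad |\mathcal C|\le2FM/\epsilon .$$
Call an identification procedure *reliable* if, given all arrivals, marks, and phases, it misclassifies each candidate of a typical frame with probability at most $\epsilon^6$. Let $\bar\omega=N^{-1}\sum_i\omega_i$.

**Proposition 5.** *There are a constant $C$ and a function $F_0(\epsilon)$ such that, for $F\ge F_0(\epsilon)$ and any reliable procedure,*
$$J^{RS}\le(1+C\epsilon)J_0+3F\bar\omega.\tag{10}$$

*Proof.* See Appendix E. ∎

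By (9), the BS searches about $1/\epsilon$ candidates per update. This is why $N$ does not appear in the overhead.

### B. Identification of the Requests

With many antennas, we use an energy test on random signatures. The BS then announces the result, and the few misclassified devices signal again.

**Proposition 6.** *Fix $0<\delta\le1/50$, and let $\epsilon$ be sufficiently small. There is an integer $H=H(\delta)$ such that, if $\gamma\le1$ and $H$ divides $F$, some reliable procedure has overhead at most $\gamma(\rho+13\delta M)$. It uses $L_t\le C_\delta\sqrt{Mr}$ symbols in every slot.*

*Proof.* See Appendix F. ∎

With few antennas, we decode the requests jointly.

**Proposition 7.** *Let $0<\epsilon\le\delta\le1/50$, and let $F$ be sufficiently large in terms of $\epsilon$ and $\delta$. For every $M$, some reliable procedure has overhead at most $\rho+6\delta M$.*

*Proof.* See Appendix G. ∎

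### C. Upper Bound

**Theorem 3.** *Fix $\delta\in(0,1)$. For every sufficiently small $\epsilon$ there is an $F$ such that every network, with any weights and arrival rates, has an RS policy satisfying* (10) *and*
$$L^{RS}\le(\rho+\delta M)\min\{\gamma,1\}.$$
*If $\gamma\le1$, this policy also has $L_t\le C_\delta\sqrt{M\ln(1/\epsilon)}$ in every slot.*

*Proof.* Combine Proposition 5 with Proposition 6 if $\gamma\le1$, and with Proposition 7 otherwise. In both cases use $\delta/50$ in place of $\delta$. ∎

**Remark 2.** When $\gamma\le1$, padding gives a report field of constant length $O(\sqrt{M\ln(1/\epsilon)})$. In the setting of Theorem 1, this order is optimal. For $M\gg\ln(1/\epsilon)$, it is a vanishing fraction of the $M$ symbols that $M$ orthogonal pilots already occupy. Proposition 7 is only an existence result, since it uses a long report field within one fading block and an exhaustive search.

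## V. Results for Symmetric Networks

Let $\omega_i=1$ and $\lambda_i=x\mu/N$, where the load $x>0$ is fixed. The network is $B$-regular for a constant $B$, and $q_i^*=\min\{x,1\}\mu/N$.

**Corollary 1.** *For fixed $M$,*
$$\lim_{N\to\infty}\frac{\mu J^{\rm full}}N=\begin{cases}1/x,&x\le1,\\(1+x^{-2})/2,&x\ge1,\end{cases}$$
*whereas every report-free policy has $\mu J^\pi/N\ge1/x+\mu/(4M)$. Moreover,*
$$\frac{L^*(\epsilon)}{\sqrt{2M\ln(1/\epsilon)}}\longrightarrow\min\{x,1\}$$
*when $N\to\infty$, $M\to\infty$, and $\epsilon\to0$ in this order. The two inner limits may be taken as upper or lower limits.*

*Proof.* Proposition 1 and Proposition 5 with $\hat{\mathcal S}=\mathcal S$ give $J^{\rm full}/J_0\to1$. The three claims follow from (4), (6), and (3), together with $\mu/M\to1$. ∎

**Remark 3.** Let $x=1$, with $N/M$ and $M$ large. Every report-free policy, including those of [6], has asymptotically at least $5/4$ times the full-information AoI. About $\sqrt{2M\ln(1/\epsilon)}$ report symbols per slot are necessary and sufficient to reduce this factor to $1+\epsilon$.

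## VI. Conclusions

We studied the signaling needed to remove the AoI loss caused by hidden arrivals in a scheduled multiuser MIMO uplink. For large regular networks and a small gap $\epsilon$, the cost per update is asymptotically $\sqrt{2\ln(1/\epsilon)/M}$ symbols with many antennas and one symbol with few antennas. When $M$ is of order $\ln(1/\epsilon)$, a factor of at most two remains between the bounds. Closing it, and finding the exact constant for constant-length report fields, are left open. The auxiliary constants in the proofs are large and have not been optimized.

## Appendix A: Proof of Proposition 1

Omit the index $i$. For $x\in(0,\lambda]$, put $b=1/x-1/\lambda$ and define $\Delta_t$ with this $b$. Consider the concave function
$$W(y)=\frac y\lambda+\int_0^y(b-z)^+dz.$$
It satisfies $W'(b)=1/\lambda$ and $c:=W(b)=(x^{-2}-\lambda^{-2})/2=-f'(x)$.

Let $u_t=D_{t+1}-1$, so that $u_t-1=u_{t-1}-R_tG_t\ge0$. Concavity and $W(0)=0$ give
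$$W(u_t)-W(u_t-1)\ge W'(u_t)=\frac1x-u_t+(u_t-b)^+,$$
$$W(u_{t-1})-W(u_t-1)\le R_tW(G_t)\le R_t\Big(c+\frac{G_t-b}\lambda\Big).$$

The next gain $G_{t+1}$ equals $u_t$ if $A_t=1$, and $(1-R_t)G_t$ otherwise. Since $A_t$ is independent of $(u_t,R_t,G_t)$, the quantity $\Psi_t=(G_t-b)^+/\lambda$ satisfies
$$\mathbb E[\Psi_{t+1}-\Psi_t]=\mathbb E\big[(u_t-b)^+-(1-R_t)(G_t-b)^+-R_t(G_t-b)^+/\lambda\big].$$
Put $\Phi_t=W(D_t-1)-\Psi_t$. Combining the last three displays,
$$\mathbb E[\Phi_{t+1}-\Phi_t]\ge\mathbb E\Big[1+\frac1x-D_{t+1}-cR_t+\Delta_t\Big].$$
We have $\Phi_1=0$ and $\Phi_t\le D_t/\lambda+b^2/2$. Averaging along the chosen horizons therefore yields
$$\langle D_t\rangle\ge1+\frac1x-cq+\langle\Delta_t\rangle=f(x)+f'(x)(q-x)+\langle\Delta_t\rangle.\tag{11}$$

Letting $x\to0$ shows that $q>0$. Also $q_i\le\lambda_i$ and $\sum_iq_i\le\mu$, so $(q_i)$ is feasible in (4). The optimality of $(q_i^*)$ then gives
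$$\sum_i\omega_if_i'(q_i^*)(q_i-q_i^*)\ge0.$$
Summing (11) with $x=q_i^*$ proves the first bound in (5). For the second, take $x=q_i$ in (11), drop $\Delta_t$, and use
$$f(q)=f(q^*)+f'(q^*)(q-q^*)+\frac{(q-q^*)^2}{2q(q^*)^2}.\qquad∎$$

## Appendix B: Proof of Proposition 2

Assume $J^\pi<\infty$ and omit the index $i$. Let $a\ge q>0$ be the rate at which the device is scheduled. An arrival in slot $u$ raises the gain by $d_u$, and this increase persists until the next delivery. Hence
$$D_{t+1}\ge1+d_t+\sum_{1\le u<t}A_ud_u\mathbf 1\{\text{not scheduled in }(u,t]\}.$$

Without reports, the BS observes nothing that depends on $A_u$ until it next schedules the device. Thus $A_u$ is independent of the product of the other two factors. Furthermore, $\Pr\{d_u>j\}=(1-\lambda)^j$ for $u>j$. The probability of being scheduled in $(u,u+k]$, averaged over $u$, is at most $ka$. Writing $d_u=\sum_{j\ge0}\mathbf 1\{d_u>j\}$, we obtain
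$$\langle D_t\rangle\ge1+\frac1\lambda+\lambda\sum_{j\ge0}\sum_{k\ge1}\big((1-\lambda)^j-ka\big)^+.$$

The trapezoidal rule overestimates the integral of a convex function, so $\sum_{k\ge1}(y-ka)^+\ge y^2/(2a)-y/2$. Summing over $j$ gives
$$\langle D_t\rangle\ge\frac1\lambda+\frac12+\frac1{2(2-\lambda)a}.$$
The constraint $\sum_ia_i\le M$ and the Cauchy–Schwarz inequality now give (6). ∎

## Appendix C: Proof of Proposition 3

Constants may depend on $B$. Taking $x_i=\min\{\lambda_i,\mu/N\}$ in (4) shows that $J_0\le C\tau$. Since $q_i,q_i^*\le B/\tau$ and $\omega_i\ge1$, inequality (5) and Cauchy–Schwarz give
$$\sum_i\langle\Delta_{t,i}\rangle\le C\epsilon\tau^2M,\qquad \sum_iq_i\ge\rho-C\sqrt\epsilon M.\tag{12}$$
The gain $G$ of a packet is constant while the packet is stored. A delivery that is not prompt falls into one of three cases.

1. *$G\le b_i-\tau/r$.* The delivery contributes at least $\tau^2/(Br)$ to $\Delta_{t,i}$. By (12), such deliveries have total rate at most $C\epsilon rM$.

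2. *$G\ge b_i+\tau/r$.* The packet was held for at least $w$ slots, which contribute at least $w\tau/r\ge\epsilon r\tau^2$ to $\sum_t\Delta_{t,i}$. Such deliveries have total rate at most $CM/r$.

3. *$|G-b_i|<\tau/r$.* A packet arriving in slot $t$ has gain $D_{t+1,i}-1$, which is independent of $A_{t,i}$. Between deliveries this value grows by one per slot, so it spends at most $2\tau/r+1$ slots in the stated interval. Such packets have total rate at most $\sum_i\lambda_iq_i(2\tau/r+1)\le CM/r$.

Subtracting these rates from the second bound in (12) proves the claim. ∎

## Appendix D: Proofs of Proposition 4 and Theorem 2

### A. Proof of Proposition 4

Fix $t$ and $i$, and write $\mathcal E$, $\Lambda$, $\beta$, and $\ell_u=\ell_{u,i}$. Let $\mathcal F_u$ be generated by all random seeds, all arrivals before slot $u$, and all observations of the BS before slot $u$. It determines $\mathcal K_u$, $L_u$, and all report signals of slot $u$, and hence $\ell_u$.

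Let $P$ be the true law. Let $Q$ be the law under which device $i$ computes its signals as usual, but they are removed from (1) from slot $t+1$ until the device is next scheduled. The two laws agree on $\mathcal F_{t+1}$. Under $Q$, the arrival $A_{t,i}$ cannot influence the BS or any other device before that grant. Therefore
$$Q(\mathcal E\mid A_{t,i}=1)=Q(\mathcal E).\tag{13}$$

*One slot.* Consider a slot $u$ in which device $i$ is muted. Condition on $\mathcal F_u$, the channels of the scheduled devices, and the outcome of the data field. Subtract the scheduled devices' terms from $\mathbf Y_u$. The $M$ columns of the remainder are i.i.d. centered complex Gaussian vectors. Their covariance is $\boldsymbol\Sigma_u$ under $P$ and $\boldsymbol\Sigma_u-\mathbf x_{u,i}\mathbf x_{u,i}^H$ under $Q$.

By the matrix determinant lemma and the Sherman–Morrison formula, the likelihood ratio of $P$ to $Q$ is
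$$\Xi_u=(1-\ell_u)^Me^{\ell_u\Gamma},$$
where, under $Q$, $\Gamma$ is a sum of $M$ independent unit exponentials. For real $\alpha$ with $\alpha\ell_u<1$,
$$\ln\mathbb E_Q[\Xi_u^\alpha\mid\mathcal F_u]=M\big[\alpha\ln(1-\ell_u)-\ln(1-\alpha\ell_u)\big].\tag{14}$$

*Stopping.* For a level $z$, let $\sigma$ be the first slot $u\in(t,t+w]$ in which device $i$ is scheduled or $\ell_{t+1}+\dots+\ell_u>z$. Put $\sigma=t+w+1$ if there is none. Whether $\sigma=u$ is decided by $\mathcal F_u$, before $\mathbf Y_u$ is drawn. Hence
$$\Xi=\prod_{t<u<\sigma}\Xi_u$$
is $dP/dQ$ on $\mathcal F_\sigma$, and the leverages in this product sum to at most $z$. Both $\mathcal E\cap\{\Lambda\le z\}$ and $\mathcal E\cup\{\Lambda>z\}$ belong to $\mathcal F_\sigma$.

*From $P$ to $Q$.* Take $z=s$ and $\alpha=1+\delta$. The bracket in (14) vanishes at $\ell=0$. Since $\psi'(y)=y/(1-y)^2$, its derivative satisfies
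$$\frac{\alpha\delta\ell}{(1-\ell)(1-\alpha\ell)}\le\delta\,\frac{d}{d\ell}\psi(\alpha\ell).$$
Thus (14) is at most $\delta M\psi(\alpha\ell_u)$, and the stopped product of the factors $\Xi_u^\alpha e^{-\delta M\psi(\alpha\ell_u)}$ is a $Q$-supermartingale. The function $\psi$ is increasing and convex with $\psi(0)=0$, so it is superadditive. It follows that
$$\mathbb E_Q[\Xi^\alpha\mid\mathcal F_{t+1}]\le e^{\delta M\psi(\alpha s)}.$$
Hölder's inequality and (13) give
$$P(\mathcal E,\Lambda\le s\mid A_{t,i}=1)\le\big[Q(\mathcal E)\,e^{M\psi(\alpha s)}\big]^{\delta/(1+\delta)}.\tag{15}$$

*From $Q$ to $P$.* Now take $z=1/(2\sqrt M)$ and $k=1/\delta$. Apply (14) with $\alpha=1-k$. Using $-\ln(1-\ell)\le\ell+\ell^2$ for $\ell\le1/2$ and $-\ln(1+y)\le-y+y^2/2$ for $y\ge0$, we get
$$\mathbb E_P[\Xi_u^{-k}\mid\mathcal F_u]=\mathbb E_Q[\Xi_u^{1-k}\mid\mathcal F_u]\le e^{Mk^2\ell_u^2/2}.$$
Since $\sum_{t<u<\sigma}\ell_u^2\le z^2$, the same supermartingale argument yields $\mathbb E_P[\Xi^{-k}]\le e^{k^2/8}$. By the inequalities of Hölder and Markov,
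$$Q(\mathcal E)\le\mathbb E_P\big[\Xi^{-1}\mathbf 1_{\mathcal E\cup\{\Lambda>z\}}\big]\le e^{1/(8\delta)}\beta^{1-\delta}.$$
Substitution into (15) proves (8). ∎

### B. Proof of Theorem 2

It suffices to take $\delta<1/4$ and prove the bound with the factor $1-4\delta$. Put $s^*=\gamma/(1+\gamma)$, so that $M\psi(s^*)=r$. Since $\psi(y)\ge y^2/2$, we have $s^*\sqrt M\le\sqrt{2r}$. We may assume $L^\pi\le Ms^*$, as otherwise there is nothing to prove.

Each slot belongs to at most $w$ windows, and $w\le2\epsilon r^2\tau$. By (7) and $|\mathcal K_t|\le M$,
$$\frac1N\sum_i\langle\beta_{t,i}\rangle\le\frac wN\big(M+2\sqrt M L^\pi\big)\le C\epsilon r^3.$$

Let $s=(1-2\delta)s^*/(1+\delta)$. Convexity gives $M\psi((1+\delta)s)\le(1-2\delta)r$. Consider the promptly delivered packets whose arrival slot $t$ has $\Lambda_{t,i}\le s$. By (8), Jensen's inequality, and $\lambda_i\le BM/N$, their total rate is at most
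$$BM\big[C_\delta\,r^3\epsilon^{\delta}\big]^{\delta/(1+\delta)}=o(1)M,$$
where $o(1)\to0$ as $\epsilon\to0$, uniformly in the network. By Proposition 3, promptly delivered packets with $\Lambda_{t,i}>s$ therefore have rate at least $\rho-o(1)M=(1-o(1))\rho$.

The leverage counted in $\Lambda_{t,i}$ is spent between the arrival and the delivery of the packet. These intervals are disjoint for distinct delivered packets of one device. Hence (7) gives
$$L^\pi\ge(1-o(1))\rho s\ge(1-4\delta)\rho s^*$$
for small $\epsilon$. ∎

## Appendix E: Proof of Proposition 5

Every slot schedules at most $n^*$ devices. Given the past and all arrivals, each scheduled device is therefore visited with probability at least $p(n^*)\ge p_0$.

*Step 1: a second-moment bound.* A reserve slot schedules device $i$ with probability at least $\frac12\min\{1,n^*q_i^*/\rho\}\ge q_i^*/2$. So every slot visits it with conditional probability at least $\xi_i=\epsilon p_0q_i^*/2$, and $\xi_i\le\lambda_i$. An arrival in $[t-2k,t-k)$ followed by a visit in $[t-k,t)$ implies $D_{t,i}\le2k$. Also, $D_{t,i}\le t$ always. Thus $\Pr\{D_{t,i}>2k\}\le2e^{-\xi_ik}$, and
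$$\mathbb E[D_{t,i}^2]\le C(\epsilon q_i^*)^{-2}.\tag{16}$$

*Step 2: requests are rarely lost.* Condition on the marks and phase of device $i$, and consider a frame in which it requests. The other devices contribute independent indicators to $|\mathcal S|$ and $|\mathcal C|$. By (9) and Chebyshev's inequality, the frame is typical except with probability $\epsilon^4$ when $F$ is large.

In a typical frame, $i\notin\hat{\mathcal S}$ has probability at most $\epsilon^6$. By Markov's inequality, $|\hat{\mathcal S}\setminus\mathcal S|>\epsilon F\mu$ has probability at most $2\epsilon^4/p_0$. Outside these events,
$$i\in\hat{\mathcal S},\qquad|\hat{\mathcal S}|\le(1-2\epsilon)F\mu.$$

Consider the first $\lceil(1-\epsilon/2)F\rceil$ slots of the service frame. If at least $n^*$ devices are waiting at the start of slot $u$, let $V_u$ be the number that stop waiting in that slot. Otherwise let $V_u=n^*$. Then $0\le V_u\le n^*\le\mu/p_0$, and the conditional mean of $V_u$ is at least $(1-\epsilon)\mu$. Azuma's inequality gives
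$$\Pr\Big\{\sum_uV_u\le(1-2\epsilon)F\mu\Big\}\le e^{-\epsilon^2p_0^2F/8}.$$
Outside this event, fewer than $n^*$ devices are left waiting. Each remaining slot then serves device $i$, if it is still waiting, with probability at least $(1-\epsilon)p_0$. For $F\ge F_0(\epsilon)$, the request is therefore *lost*, meaning that it is not served in the next frame, with probability at most $C\epsilon^4$.

*Step 3: the age.* Fix $t$, and put $t_0=t-(g_i+2)F$. Extend the marks to a stationary process on all integers, and let $u$ be the last mark at or before $t_0$. The gap $X$ between marks has mean $\theta_i+1/\lambda_i$ and variance at most $\lambda_i^{-2}$. Hence
$$\mathbb E[t_0-u]=\frac{\mathbb E[X(X-1)]}{2\mathbb E[X]}\le(1+8\epsilon)f_i(q_i^*).$$

If $u\le0$, then $D_{t,i}\le t-u$ holds trivially. If $u\ge1$, it holds unless the request for this mark is lost. The frame of that request is determined by the marks and phase of device $i$, so Step 2 applies. By (16) and Cauchy–Schwarz, the loss event contributes at most $C\epsilon/q_i^*$ to $\mathbb E[D_{t,i}]$.

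Finally, $(g_i+2)F\le\epsilon/q_i^*+3F$ and $1/q_i^*\le2f_i(q_i^*)$. Thus
$$\mathbb E[D_{t,i}]\le(1+C\epsilon)f_i(q_i^*)+3F,$$
which implies (10). ∎

## Appendix F: Proof of Proposition 6

Since $\gamma\le1$, we have $\gamma^2/4\le\varphi(\gamma)\le\gamma$. Hence $r\le\gamma M\le2\sqrt{Mr}$ and $M\ge r$. Put
$$\kappa=\delta\gamma,\qquad k_0=\lceil2/\delta^2\rceil,\qquad m=12k_0+1,\qquad H=\lceil4k_0(m+1)/\delta\rceil.$$

Call a random variable $X$ *dominated* if $\mathbb E[e^{\theta X}]\le1/(1-\theta)$ for all $\theta<1$. Unit exponentials and the constant $1$ are dominated. By Chernoff's bound, the mean $\bar X$ of $n$ independent dominated variables satisfies
$$\Pr\{\bar X\ge1+y\}\le e^{-n\varphi(y)},\qquad\Pr\{\bar X\le1-y\}\le e^{-n\varphi(y)}\qquad(y>0).\tag{17}$$
Since $\varphi(y)/y^2$ decreases and $\varphi$ is convex, we also have $M\varphi(\kappa)\ge\delta^2r$ and $M\varphi(\gamma+\kappa)\ge(1+\delta)r$.

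**Lemma 1.** *Let $\mathcal U$ be a set of candidates, unknown to the BS, and let each candidate know whether it belongs to $\mathcal U$. There is a test lasting $k_0+1$ slots with the following properties.*

1. *It uses at most $C_\delta\gamma M$ symbols, and at most $(1+11\delta)\gamma|\mathcal U|+4k_0\gamma M$ in expectation.*
2. *If $|\mathcal U|\le6HM$, it flags each $j\notin\mathcal U$ with probability at most $5\epsilon^{1+\delta}$, and fails to flag each $j\in\mathcal U$ with probability at most $5\epsilon^{\delta^2}$.*

*Proof.* The members of $\mathcal U$ transmit with power $\nu/(k_0M)$, which is at most one for small $\epsilon$. After rescaling, their signals have unit power and the noise has variance $k_0M$. Let $v=|\mathcal U|+k_0M$.

In each of the first $k_0$ slots, they send the single symbol $1$. The average received energy $\hat v$ is $v$ times a mean of $k_0M$ independent unit exponentials. The BS then announces
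$$L=1+\big\lceil(\gamma+11\kappa)\min\{\hat v,\ 2(6H+k_0)M\}\big\rceil.$$
Since $\mathbb E[\hat v]=v$ and $\gamma M\ge1$, the first property holds.

In the last slot, each member $j$ sends a signature $\mathbf s_j$. The signatures of all candidates are independent, uniform on the sphere of radius $\sqrt L$ in $\mathbb C^L$, and known to the BS. The BS flags $j$ if
$$T_j:=\frac{\|\mathbf s_j^H\mathbf Y\|^2}{LM}>(1+\gamma+6\kappa)\hat v.$$
Given the signatures, $T_j=V_j\bar\Gamma_j$, where $\bar\Gamma_j$ is a mean of $M$ independent unit exponentials and
$$V_j=k_0M+\sum_{l\in\mathcal U}|\mathbf s_j^H\mathbf s_l|^2/L.$$

Given $L$ and $\mathbf s_j$, the terms with $l\ne j$ are independent copies of $L\cdot\mathrm{Beta}(1,L-1)$. They are dominated by Jensen's inequality, because the product of this beta variable and an independent $\mathrm{Gamma}(L,1)$ variable is a unit exponential. Hence $V_j-(L-1)\mathbf 1\{j\in\mathcal U\}$ is a sum of $v\ge k_0M$ independent dominated variables.

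By (17), this sum and $\hat v$ both lie in $[(1-\kappa)v,(1+\kappa)v]$ except with probability $4\epsilon^2$. Assume that they do, and that $|\mathcal U|\le6HM$. Then $L-1\ge(\gamma+11\kappa)\hat v$.

If $j\notin\mathcal U$, we have $\bar\Gamma_j\le1+\gamma+\kappa$ except with probability $\epsilon^{1+\delta}$, and then
$$\frac{T_j}{\hat v}\le\frac{1+\kappa}{1-\kappa}(1+\gamma+\kappa)\le1+\gamma+6\kappa.$$
If $j\in\mathcal U$, we have $\bar\Gamma_j\ge1-\kappa$ except with probability $\epsilon^{\delta^2}$, and then
$$\frac{T_j}{\hat v}\ge(1+\gamma+9\kappa)(1-\kappa)>1+\gamma+6\kappa.$$
Both comparisons use $\gamma\le1$ and $\kappa\le1/50$. ∎

*The procedure.* Divide the frame into blocks of $H$ slots, and assign each candidate independently to a uniformly random block. In each block, proceed as follows.

1. Apply the test to the set $\mathcal S'$ of requesters assigned to the block. If more than $4HM$ candidates are flagged, remove all flags. Broadcast the result.
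2. Each candidate now knows whether it belongs to the set $\mathcal U$ of misclassified candidates. Apply the test $m$ times, independently, to $\mathcal U$. Reverse the status of each candidate flagged in a majority of these tests.

This takes $(m+1)(k_0+1)\le H$ slots.

*Reliability.* A typical frame has $|\mathcal S|\le FM$. By Chernoff's bound, the block of a given candidate has $|\mathcal S'|>2HM$ with probability at most $e^{-HM/3}\le\epsilon^7$. Otherwise $|\mathcal U|\le6HM$, and the majority is wrong with probability at most
$$2^m(5\epsilon^{\delta^2})^{m/2}\le C_\delta\epsilon^{12}.$$
The total is at most $\epsilon^6$ for small $\epsilon$.

*Overhead.* By (9), a block has on average at most $H\rho$ requesters and $HM/\epsilon$ candidates. Without conditioning, $|\mathcal S'|$ is a sum of independent indicators. So $|\mathcal S'|>2HM$ again has probability at most $\epsilon^7$, and on that event the block uses at most $C_\delta\gamma M$ symbols.

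When $|\mathcal S'|\le2HM$, removing the flags cannot increase the number of errors. Lemma 1 therefore gives
$$\mathbb E\big[|\mathcal U|\,\mathbf 1\{|\mathcal S'|\le2HM\}\big]\le10\epsilon^{\delta^2}HM.$$
The expected number of symbols in a block is at most
$$(1+11\delta)\gamma H\rho+4k_0(m+1)\gamma M+C_\delta\epsilon^{\delta^2}\gamma M.$$
Dividing by $H$ gives at most $\gamma(\rho+13\delta M)$ for small $\epsilon$. The bound on $L_t$ follows from Lemma 1 and $\gamma M\le2\sqrt{Mr}$. ∎

## Appendix G: Proof of Proposition 7

Put $K=\lceil\delta FM\rceil$, $k=\lceil F(\rho+3\delta M)\rceil$, and $L=\lceil(1+\delta)k\rceil$. Each frame uses one report field of length $L$. For large $F$, the overhead is $L/F\le\rho+6\delta M$.

Each candidate has a signature with i.i.d. $\mathcal{CN}(0,1)$ entries, and the requesters send their signatures. The BS uses one antenna. It creates $2K$ dummy candidates and adds simulated received signals for $K$ of them. It then decodes without using its knowledge of the dummies.

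In a typical frame, the observation is
$$\mathbf y=\mathbf S\mathbf h+\sqrt\nu\,\mathbf z.$$
Here $\mathbf S$ is an $L\times n$ Gaussian matrix with $n\le C_{\epsilon,\delta}k$. The vector $\mathbf h$ has i.i.d. $\mathcal{CN}(0,1)$ entries on a support of size at most $k$. The support and its complement each have at least $K$ elements.

Fix $\zeta,\eta\in(0,1)$. Let $\mathcal G$ be the set of vectors in $\mathbb C^n$ with at most $k$ nonzero entries, norm at most $2\sqrt k$, and real and imaginary parts in $\eta\mathbb Z$. A volume bound gives $|\mathcal G|\le2^n(9/\eta)^{2k}$. The BS chooses $\hat{\mathbf h}\in\mathcal G$ to minimize $\|\mathbf y-\mathbf S\hat{\mathbf h}\|$, breaking ties at random. It flags $j$ if $|\hat h_j|>\zeta^{1/4}$.

Given $\mathbf h$, and for any $\mathbf g$ determined by $\mathbf h$,
$$\|\mathbf y-\mathbf S\mathbf g\|^2\overset{d}{=}(\|\mathbf h-\mathbf g\|^2+\nu)\,\Gamma_L,\qquad\Gamma_L\sim\mathrm{Gamma}(L,1).$$
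Rounding $\mathbf h$ to the lattice makes a squared error of at most $k\eta^2/2$. With probability $1-o(1)$ as $k\to\infty$, the rounded vector belongs to $\mathcal G$ and has squared residual at most $2k\eta^2L$.

On the other hand, $\Pr\{\Gamma_L\le y\}\le y^L/L!$. Suppose $2e\eta^2\le\zeta$. The probability that some $\mathbf g\in\mathcal G$ with $\|\mathbf h-\mathbf g\|^2>\zeta k$ has squared residual at most $2k\eta^2L$ is then at most
$$2^n(9/\eta)^{2k}(2e\eta^2/\zeta)^{(1+\delta)k}.$$
The exponent of $\eta$ is $2\delta k$. So this is at most $2^{-k}$ if $\eta$ is small in terms of $\epsilon$, $\delta$, and $\zeta$. It follows that $\|\hat{\mathbf h}-\mathbf h\|^2\le\zeta k$ with probability $1-o(1)$.

A misclassified index either has $|\hat h_j-h_j|\ge\zeta^{1/4}$, or lies in the support and has $|h_j|\le2\zeta^{1/4}$. The expected number of errors is therefore at most $(5\sqrt\zeta+o(1))k$. The decoder treats all indices in the support symmetrically, and likewise all indices outside it. Hence each candidate is misclassified with probability at most
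$$(5\sqrt\zeta+o(1))\,k/K\le C_\delta(\sqrt\zeta+o(1)).$$
This is at most $\epsilon^6$ if we choose $\zeta$, then $\eta$, and then $F$. The choice of $F$ does not depend on the network, because $k\ge\delta F$. ∎

## Appendix H: Proof of Theorem 1

Let $C\ge1$ be the constant in (10). Apply Theorem 3 with $\epsilon'=\epsilon/(2C)$ and a small $\delta'$. Since $f_i\ge1/\lambda_i$, a $B$-regular network has $J_0\ge\tau/B$. For $\tau\ge\tau_0:=6FB^2/\epsilon$, inequality (10) and Proposition 1 give
$$J^{RS}\le(1+\epsilon)J_0\le(1+\epsilon)J^{\rm full}.$$
The inverse of $\varphi$ on $[0,\infty)$ is concave. Replacing $\epsilon$ by $\epsilon'$ in (2) therefore multiplies $\gamma$ by at most $1+\ln(2C)/r$. Since $\rho\ge M\min\{p_0,1/B\}$, the upper bound in (3) follows for small $\delta'$ and $\epsilon$.

A BS with full information can run the same policy with $\hat{\mathcal S}=\mathcal S$, so $J^{\rm full}\le(1+\epsilon)J_0$. Every policy allowed in the definition of $L^*(\epsilon)$ thus has $J^\pi\le(1+3\epsilon)J_0$. As $\tau_0\ge1/\epsilon$, Theorem 2 gives the lower bound in (3). ∎
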